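# Finding direct targets in gene perturbation experiments: The exact number of follow-up knock-downs and a sharp detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a transcription factor is knocked down, its direct targets pass the disturbance on to other genes. A gene can therefore respond strongly without being a target, and a target can fail to respond. We ask how many further single-gene knock-downs are needed to find the targets. Consider an unknown linear network on $N$ genes with $\ell_p$ gain at most $\rho<1$, and a factor with $s<N$ direct targets. With exact measurements, the minimax number of knock-downs for deterministic designs is exactly $\min\{N,\lfloor s/(1-\rho^p)\rfloor\}$. The network may be dense and may contain feedback loops and cancelling paths. The optimal design uses neither $s$ nor $\rho$.

With noise of level $\sigma$ in the first experiment and sufficiently replicated follow-ups, the same design needs asymptotically no more experiments. Its false discovery rate tends to zero and its power tends to one once the direct effects exceed $(1+\rho)\sigma\sqrt{2\log(N/s)}$ by any fixed factor. This constant cannot be lowered even if the whole network is known. We also give a finite-sample FDR guarantee with no condition on effect sizes, and determine the order of the number of experimental rounds required.

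## 1 Introduction

Knock-down experiments are a standard way to look for the direct targets of a transcription factor (TF). They typically change the expression of far more genes than the TF binds, because the disturbance travels through the regulatory network. Guan, Chen and Wong (2018) describe these propagated effects by a Gaussian background of unknown variance. Their iterated empirical Bayes procedure (ITEB) selects the genes that stand out from the background, with asymptotic guarantees on false discovery rate (FDR) and power. Roquain and Verzelen (2022) study the limits of testing against such an estimated null.

These guarantees concern strong responders, whereas the scientific question concerns direct targets. The two sets can differ for two reasons:

1. A gene downstream of the targets can respond as strongly as they do.
2. The direct effect on a target can be cancelled by an indirect effect of the opposite sign.

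Replicating the experiment removes neither problem, so other genes have to be perturbed. The general identification results for linear networks with feedback perturb every gene (Kholodenko et al., 2002; Hyttinen et al., 2012). Smaller designs have been obtained from sparsity of the whole network (Gardner et al., 2003; Tegnér et al., 2003), or from an equivalence class first learned from observational data (Choo and Shiragur, 2023a,b; Sharifian et al., 2025). Recent methods for Perturb-seq infer causal structure from a given collection of interventions (Chen et al., 2026; Hou et al., 2026).

We determine the number of experiments when the only structural assumption is that each regulatory step attenuates a disturbance. The number does not grow with the size of the genome or with the number of edges. For example, if the TF has 100 direct targets and the network has spectral norm at most 0.7, then 196 exact follow-up knock-downs always suffice, and no deterministic design that is always correct can guarantee 195.

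Our main statistical result is that this economy costs nothing at the minimax detection boundary. The design finds the targets down to the same effect size, including the constant, as a procedure that is given the entire network. Two facts are responsible. First, at this boundary, targets whose responses are hidden below the noise absorb at least as much signal as they pass on. Second, the genes chosen for follow-up carry only ordinary amounts of noise, although they are chosen for their large noisy responses.

The closest earlier design is that of Li (2026). To decide on an edge of an acyclic model under a noncancellation assumption, it repeatedly perturbs a random eligible node with nonzero residual response. That paper also notes that a gain bound can make some experiments unnecessary. We use residual responses too, but allow cycles and cancellation and recover all the targets with an optimal count.

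Several ingredients come from optimization. Refitting after each selection is familiar from orthogonal matching pursuit (Pati et al., 1993). Our selection rule is a primal–dual scheme in the manner of Bar-Yehuda and Even (1981). The idea of charging updates to a support that holds a fixed share of the mass is used by Axiotis and Sviridenko (2020, 2022). In those problems the objective is available to the algorithm, whereas here each column of the response matrix costs an experiment.

Section 2 gives the model and the design, and Section 3 states their properties. Section 4 treats batches of experiments and nonlinear networks, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Statistical model and design procedure

### 2.1 Statistical model

Let $x\in\mathbb R^N$ be the steady-state change in expression of the genes other than the TF. After the TF is knocked down,
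$$x=Wx+\beta .$$
Here $W_{ij}$ is the direct effect of gene $j$ on gene $i$, and $\beta_i$ is the direct effect of the knock-down on gene $i$. Both are unknown, and autoregulation ($W_{ii}\ne0$) is allowed. The set of direct targets is $S=\{i:\beta_i\neq0\}$. We put $s=|S|$ and $\beta_{\min}=\min_{i\in S}|\beta_i|$. With $R=(I-W)^{-1}$, the total effect is $\mu=R\beta$.

We write $\mathbf 1_A$ for the indicator vector of a set $A$ and $\mathbf 1_j$ for the $j$th basis vector. The vector $x_A$ is $x$ with its entries outside $A$ set to zero.

A follow-up experiment knocks down one gene $j$ and leaves the TF at baseline. It alters only the equation of gene $j$, so its response is $c_jR\mathbf 1_j$ for some unknown $c_j\neq0$. This covers complete and partial knock-downs. We observe
$$y^0=R\beta+\xi^0,\qquad y^j=c_jR\mathbf 1_j+\xi^j\quad\text{for each gene $j$ that we choose to knock down.}$$

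All entries of $\xi^0,\xi^1,\dots,\xi^N$ are independent centered Gaussian variables. Their variances may differ. They are at most $\sigma^2$ in $\xi^0$ and at most $\nu^2$ in the follow-ups. We choose the units of the follow-ups so that $|c_j|\ge1$. Put $b_j=\beta_j/c_j$, and let $v>0$ be any number with
$$v^2\ge\sigma^2+\nu^2\|b\|_2^2 .$$
A Gaussian background of the kind used by Guan et al. (2018) can be included in $\xi^0$. The responses are called *exact* if $\sigma=\nu=0$.

A *design* chooses each follow-up from the responses seen so far, and eventually reports a set $\hat S$. Let $K$ be the number of follow-ups it uses. Its FDR is $E[|\hat S\setminus S|/\max(|\hat S|,1)]$, and its power is $E|\hat S\cap S|/s$.

Throughout, $p\in[1,\infty)$ is fixed, and $\|\cdot\|$ denotes the $\ell_p$ norm or the induced operator norm.

### 2.2 Design procedure

Suppose the genes in $Q$ have been knocked down. We subtract from $y^0$ the combination of their responses that makes it vanish on $Q$. With exact responses, the remainder is what the TF knock-down would produce if the genes in $Q$ were held at baseline. It is zero precisely when $Q$ contains every target.

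The next gene is chosen by its residual accumulated over the whole history of the design. The time $t$ below is only a bookkeeping variable.

---

**Accumulated residual design (ARD)**

Input: $y^0$, a threshold $\lambda\ge0$ and a horizon $T$. For exact responses, $\lambda=0$ and $T=\infty$.

Output: $\hat S$, the estimated set of direct targets.

Initialization: $Q=\emptyset$, $t=0$, and a credit $u_i=0$ for each gene.

Repeat:

1. Solve $\sum_{j\in Q}\hat b_jy^j_i=y^0_i$ for $i\in Q$. Set $z=y^0-\sum_{j\in Q}\hat b_jy^j$.
2. Let $t$ increase while the credits grow at the rates $\dot u_i=|z_i|^p\,1\{|z_i|>\lambda\}$, until some gene outside $Q$ has credit 1. If this does not happen before time $T$, return $\hat S=\{j\in Q:|\hat b_jy_j^j|>\lambda\}$.
3. Knock down that gene, taking the smallest index in case of ties, and add it to $Q$.

---

The system in step 1 has a unique solution almost surely (Lemma A.1).

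## 3 Properties of ARD

We first count experiments when the responses are exact, and then turn to noisy responses. Assumption 3.2 is used only in the asymptotic statements.

**Assumption 3.1.** $\|W\|\le\rho$ for a constant $\rho\in(0,1)$.

**Assumption 3.2.** As $N\to\infty$, we have $1\le s=o(N)$ and $\nu s^a\sqrt{\log N}\to0$, where $a=\frac12+|\frac12-\frac1p|$.

**Remark 3.3.** Let $w_{\rm out}$ and $w_{\rm in}$ be the largest absolute column sum and row sum of $W$. Hölder's inequality gives
$$\|W\|^p\le w_{\rm out}\,w_{\rm in}^{\,p-1}.\tag{1}$$
Hubs with large total output are therefore allowed for a suitable $p$, provided $w_{\rm in}<1$. For $p=2$, Assumption 3.2 asks for $\nu^2s\log N\to0$. This holds when each follow-up averages many more than $s\log N$ replicates or cells of bounded variance.

**Theorem 3.4** (Upper bound on the number of experiments). *Under Assumption 3.1 and with exact responses, ARD returns $\hat S=S$ after at most $s/(1-\rho^p)$ follow-ups.*

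Call a deterministic design *correct* if, with exact responses, it returns $S$ for every $\beta$ and every $W$ with $\|W\|<1$. Let $\mathcal C(s,\rho)$ be the class of pairs $(W,\beta)$ with $\|W\|\le\rho$ and at most $s$ targets.

**Theorem 3.5** (Lower bound on the number of experiments). *Let $1\le s<N$, and let the responses be exact.*

1. *Every correct design uses at least $M=\min\{N,\lfloor s/(1-\rho^p)\rfloor\}$ follow-ups on some member of $\mathcal C(s,\rho)$.*
2. *Let $m=\lfloor1/(1-\rho^p)\rfloor$ and $N\ge sm$. Suppose a randomized design, which may know $s$ and $\rho$, satisfies $E|\hat S\triangle S|\le\theta s$ throughout $\mathcal C(s,\rho)$. Then on some member of this class*
$$EK\ge\max\Big\{\frac{(1-\theta)m-1}{2}\,s,\ \ \lfloor s/2\rfloor-2\theta s\Big\}.$$

**Corollary 3.6.** *The minimax number of follow-ups over $\mathcal C(s,\rho)$ among correct designs is exactly $\min\{N,\lfloor s/(1-\rho^p)\rfloor\}$. ARD attains it for all $1\le s<N$ and all $\rho<1$ simultaneously.*

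**Remark 3.7.** When $\rho^p\ge1-s/N$, every gene must be knocked down in the worst case, so the gain bound cannot simply be dropped. Part 2 of Theorem 3.5 shows that the order $s/(1-\rho^p)$ remains necessary for randomized designs that make a small proportion of errors. It applies to noisy responses as well, since a design can add the noise itself.

For the noisy problem, write $\Lambda=\sqrt{2\log(N/s)}$.

**Theorem 3.8** (Power analysis). *Suppose Assumptions 3.1 and 3.2 hold, and fix $\epsilon>0$. Run ARD with nonrandom $\lambda$ and $T$ such that*
$$\lambda\ge(1+\epsilon)v\Lambda,\qquad T\lambda^p\to\infty,\qquad Tv^p\to0 ;$$
*for instance $T=(\lambda v)^{-p/2}$. If $\beta_{\min}\ge(1+\epsilon)(1+\rho)\lambda$, then*
$$K\le(1+o_P(1))\,\frac{s}{1-\rho^p}\qquad\text{and}\qquad|\hat S\triangle S|=o_P(s).$$
*In particular, the FDR tends to 0 and the power tends to 1.*

**Theorem 3.9** (Sharpness of the boundary). *Let $1\le s=o(N)$, let every entry of $\xi^0$ have variance $\sigma^2$, and fix $\epsilon\in(0,1)$. There is a network with $\|W\|=\rho$ for which the following holds. For any procedure, even one that knows $W$ and knocks down all $N$ genes, there is a $\beta$ with $s$ nonzero entries, each equal to $(1-\epsilon)(1+\rho)\sigma\Lambda$, such that*
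$$\text{power}\le\text{FDR}+o(1).$$

**Remark 3.10.** If the effects are $O(\sigma\sqrt{\log N})$, Assumption 3.2 allows $v=(1+o(1))\sigma$. The two theorems then locate the minimax boundary at $(1+\rho)\sigma\Lambda$, whether or not the network is known. Theorem 3.9 is a reduction to the known boundary for sparse normal means (Arias-Castro and Chen, 2017; Abraham et al., 2024). The new statement is that this boundary can be reached with an unknown network and about $s/(1-\rho^p)$ experiments.

The tuning parameters can be obtained from a screen of the first experiment, in the spirit of ITEB. Fix $\epsilon>0$ and let $\hat\sigma=\operatorname{median}_i|y_i^0|/\Phi^{-1}(3/4)$. Let $\hat s$ be the largest $k\ge1$ such that at least $k$ of the $|y^0_i|$ exceed
$$t_k=(1+\epsilon)\hat\sigma\sqrt{2\log(3N/k)},$$
with $\hat s=1$ if there is none. Put $\hat\Lambda=\sqrt{2\log(3N/\hat s)}$. Obtain $\hat\lambda$ and $\hat T$ by rounding $(1+\epsilon)^2\hat\sigma\hat\Lambda$ and $(\hat\sigma^2\hat\Lambda)^{-p/2}$ down to integer powers of $1+\epsilon$.

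**Corollary 3.11** (Adaptation). *Suppose Assumptions 3.1 and 3.2 hold and every entry of $\xi^0$ has variance $\sigma^2$. Suppose also that $\nu\|b\|_2=o(\sigma)$ and $\max_i|\beta_i|\le\sigma(N/s)^{o(1)}$. If $\beta_{\min}\ge(1+\epsilon)^3(1+\rho)\sigma\Lambda$, the conclusions of Theorem 3.8 hold for ARD run with $\hat\lambda$ and $\hat T$. This procedure uses none of $s$, $\rho$, $\sigma$ and $\nu$.*

Without a lower bound on the effects, many weak targets may together move a gene that is not a target. The following final step protects against this, given $v$, $\nu$ and a bound $\bar s\ge s$.

Fix $\alpha,\delta\in(0,1)$ and put $\ell=\log(243N/\delta)$ and $\eta_k=3\nu k^a\sqrt\ell$. Compute $\hat b$ and $z$ from the final set $Q$ as in step 1, and let $k=|Q|+\bar s$. If $\eta_k>1/4$, report nothing. Otherwise put
$$\Delta=4\Big(\max_{|F|\le\bar s}\|z_F\|+k^{1/p}v\sqrt{2\ell}\Big).$$
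Report the $n^*$ genes with the largest $|\hat b_j|$. Here $n^*$ is the largest $n$ such that at least $n$ genes in $Q$ have $|\hat b_j|^p\ge\Delta^p/(\alpha n)$, or 0 if there is none. This is a self-consistent step-up rule in the sense of Blanchard and Roquain (2008).

**Theorem 3.12** (FDR control). *Suppose $\|W\|<1$ and $s\le\bar s$. For every $N$, all effect sizes and any way of choosing $Q$, the false discovery proportion of this list is at most $\alpha$ with probability at least $1-\delta$. Hence its FDR is at most $\alpha+\delta$.*

*If $Q$ comes from ARD under the conditions of Theorem 3.8, with $\lambda=O(v\sqrt{\log N})$ and $\bar s=O(s)$, then there is a constant $C$ such that the power of the list tends to 1 whenever $\min_{j\in S}|b_j|\ge C\alpha^{-1/p}v\sqrt{\log N}$.*

## 4 Extension to batches of experiments and to nonlinear networks

ARD waits for each result before choosing the next gene, but a laboratory would rather run experiments in parallel. In this section the responses are exact.

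*Batch ARD* has a parameter $h>0$. In each round it computes $z$ as in step 1 and stops if $z=0$. Otherwise it adds $h|z_i|^p/\|z\|^p$ to each credit, and knocks down all new genes whose credit is at least 1.

**Theorem 4.1** (Number of rounds).

1. *Suppose Assumption 3.1 holds and $s\ge1$. Let $0<\epsilon<1-\rho$ and $n_0=1+(2/\epsilon)^p\log(\|\beta\|^p/\beta_{\min}^p)$. Batch ARD returns $S$ within*
$$n=n_0+\frac{s}{h\{1-(\rho+\epsilon)^p\}}$$
*rounds, using at most $hn$ follow-ups.*
2. *Let $q=\lceil(1+1/\rho)^p\rceil$ and $N>s\ge2q^{n+1}$. A deterministic design that finds $S$ throughout $\mathcal C(s,\rho)$ in $n$ rounds needs at least $N-s$ follow-ups in the worst case. This holds even if the network is acyclic and all direct effects equal 1.*

For effects of comparable size, the choice $h=\epsilon s/n_0$ gives a nearly optimal number of experiments in $O(\log s)$ rounds. By part 2, a design with $o(\log s)$ rounds must perturb almost the whole genome. In particular, for large $s$, no short candidate list chosen once from $y^0$ and then knocked down can identify the targets of every network.

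Linearity is used only to compute the residual from single knock-downs. Suppose instead that the steady state after the TF knock-down solves $x=\Psi(x)$, where $\Psi$ is $\rho$-Lipschitz for $\|\cdot\|$. The direct effect is $\beta=\Psi(0)$. Suppose that an experiment can knock down the TF while holding a chosen set $Q$ at baseline, so that it reveals the solution of $z=\Psi(z)_{Q^c}$.

**Corollary 4.2.** *In this nonlinear model, $S$ can be found with at most $2s/(1-\rho^p)$ follow-up experiments.*

## 5 Discussion

In an attenuating network, the cost of finding the direct targets of a TF is set by the number of targets and the gain. The rest of the network need not be learned, and knowing it would not improve the minimax detection boundary.

The results have several limits. The exact constant in Corollary 3.6 is for deterministic designs. For randomized designs our bounds agree in order, and their ratio tends to 2 as $\rho\to1$ and $\theta\to0$. Theorem 3.8 uses noise that is independent across genes and follow-ups that are well replicated. The results of Section 4 are proved only for exact responses. We have not assessed finite-sample power by simulation or on experimental data.

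## Appendix A. Proofs of the theorems and corollaries

We regard all the noise vectors as drawn in advance. Define the matrix $\Xi$ by $\Xi_{ij}=\xi_i^j/c_j$, and put $w=\xi^0-\Xi\beta$. The entries of $\Xi$ have variance at most $\nu^2$, and those of $w$ have variance at most $v^2$.

For a set $Q$, let $\hat\beta_j=c_j\hat b_j$ on $Q$ and $\hat\beta_j=0$ elsewhere. Put $e=\beta-\hat\beta$ and $\zeta=Re$. Then $e$ is supported on $S\cup Q$ and equals $\beta$ outside $Q$, and
$$z=\zeta+\Xi e+w,\qquad z_Q=0,\qquad \zeta-e=W\zeta.\tag{2}$$
The last identity gives $(1-\rho)\|\zeta\|\le\|e\|\le2\|\zeta\|$.

The following two lemmas are proved in Appendix B.

**Lemma A.1.** *Under Assumption 3.1, every $x$ supported on a set $J$ satisfies $\|x\|\le2\|(Rx)_J\|$. Moreover $(1+\rho)^{-1}\le R_{jj}\le(1-\rho)^{-1}$. Almost surely, the system in step 1 is nonsingular for every $Q$.*

**Lemma A.2.** *With probability at least $1-\delta$, we have $\max_i|w_i|\le v\sqrt{2\ell}$ and $\|\Xi_{JJ}\|\le\eta_{|J|}$ for every set $J$.*

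### Proof of Theorem 3.4

Here $z=\zeta$. By (2), $z_i=(Wz)_i$ for $i\notin S\cup Q$, and $z_i=0$ on $Q$. Hence $\|z_{S^c}\|\le\rho\|z\|$, that is,
$$(1-\rho^p)\sum_{i\notin S}|z_i|^p\le\rho^p\sum_{i\in S}|z_i|^p.\tag{3}$$
Integrate (3) over time. No credit exceeds 1, and each gene in $Q$ has credit 1. Therefore $(1-\rho^p)|Q\setminus S|\le\rho^ps$ at every stage, which gives $|Q|\le s/(1-\rho^p)$.

As long as $z\ne0$, another gene is selected. So ARD stops with $z=0$, and then $e=0$. It follows that $S\subseteq Q$ and $\hat b_jy_j^j=\beta_jR_{jj}$ on $Q$. Since $R_{jj}>0$, we get $\hat S=S$. ∎

### Proof of Theorem 3.5

Take all $c_j=1$.

*Part 1.* We first show that a correct design knocks down every target, provided that some gene $k$ is not a target. Suppose it stops without knocking down $j\in S$. For small $\gamma\neq0$, put
$$\beta'=\beta+\gamma\mathbf 1_k,\qquad R'=R-\gamma\beta_j^{-1}R\mathbf 1_k\mathbf 1_j^{\top}.$$
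Then $R'\beta'=R\beta$, and $R'$ differs from $R$ only in column $j$. By continuity, $W'=I-(R')^{-1}$ has norm less than 1. The design sees the same data under $(W',\beta')$, whose target set is different. This contradicts correctness.

Now let $A=\{1,\dots,M\}$. For $S\subseteq A$ of size $s$, take $\beta=\mathbf 1_S$ and
$$W_{ij}=1/M\quad(i\in A\setminus S,\ j\in S),\qquad W_{ii}=1-s/M\quad(i\in A\setminus S),\tag{4}$$
with all other entries zero. Row sums are at most 1, and column sums are at most $1-s/M\le\rho^p$. By (1), $\|W\|\le\rho$.

For every such $S$ we have $\mu=\mathbf 1_A$. The response to $j\in A\setminus S$ is $(M/s)\mathbf 1_j$, and the response to $j\notin A$ is $\mathbf 1_j$.

Answer the first $M-s$ genes that the design picks from $A$ as non-targets. It cannot stop earlier, because several sets $S$ remain consistent with the data. Let $S$ be the rest of $A$. The design must knock down these $s$ genes too, so $K\ge M$.

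*Part 2.* Use $s$ disjoint copies of (4), each with $m$ genes and one target. Choose the targets independently and uniformly within the blocks.

Consider one block, and condition on the random seed and on the other blocks. Answer every knock-down in this block as a non-target, until the design stops or has picked all $m$ genes. Let $n$ be the number picked. In the actual run, the expected number of knock-downs in the block is at least
$$\sum_{i=1}^n\frac{m-i+1}{m}\ge\frac n2 .$$
If the target is not among these $n$ genes, the output does not depend on its position. The block is thus classified correctly with probability at most $(n+1)/m$. Averaging and summing over the blocks gives
$$\theta s\ge E|\hat S\triangle S|\ge s-\frac{2EK+s}{m},$$
which is the first bound.

For the second bound, use $\lfloor s/2\rfloor$ disjoint pairs $(j,k)$ with $\beta_j=1$. In each pair, an independent fair coin chooses between $(\beta_k,W_{kj})=(\rho,0)$ and $(0,\rho)$. All other entries of $W$ are zero. Only the knock-down of $j$ distinguishes the two cases. Without it, gene $k$ is misclassified with probability $1/2$. Hence $\theta s\ge(\lfloor s/2\rfloor-EK)/2$. ∎

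### Proof of Theorem 3.8

Fix $\rho<\rho_1<\rho_2<r<1$ with $1+r\le(1+\epsilon)(1+\rho)$, so that $\beta_{\min}\ge(1+r)\lambda$. Constants below depend only on these numbers, $p$ and $\epsilon$. When no further gene is selected, we let the clock run on to $T$.

Put $k=\lceil3s/(1-r^p)\rceil$ and $L=3C_1s$, where $C_1$ is the constant in (8) below. The *stopped run* is ARD halted at the earliest of three moments:

- time $T$;
- the $k$th knock-down;
- the time $t$ at which $\int_0^t\|\zeta\|^p$ reaches $L$.

Let $T'$ be its final time and $Q'$ its final set. Put $J=S\cup Q'$ and $\omega=\|w_J\|$.

A union bound over the possible sets $J$ would give only $\omega^p=O_P(sv^p\Lambda^p)$, which is of the same order as the signal. The next lemma removes the factor $\Lambda^p$. Its proof is in Appendix B.

**Lemma A.3.** *For any fixed $C_1$, we have $E\omega^p=O(sv^p)$.*

We work on the event of Lemma A.2 with $\delta=1/N$. On this event $\|\Xi_{JJ}\|\le\eta:=\eta_{k+s}$, and $\eta\to0$ by Assumption 3.2.

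*Step 1: a perturbed gain inequality.* Consider any stage $Q\subseteq Q'$ of the stopped run, and let $U=Q^c$. Put $g=(\Xi e+w)_J$ and $\bar z=\zeta+g$. Then $\bar z$ agrees with $z$ on $J$, and in particular vanishes on $Q$.

Since $e$ is supported on $J$,
$$\|g\|\le\eta\|e\|+\omega\le2\eta(\|\bar z\|+\|g\|)+\omega .$$
For $\eta\le1/4$, this yields
$$\|g\|\le4\eta\|\bar z\|+2\omega,\qquad\|\zeta\|\le2\|\bar z\|+2\omega.\tag{5}$$
By (2), $\bar z-\beta_U=(W\zeta+g)_U$. Thus, for large $N$,
$$\|\bar z-\beta_U\|\le\rho\|\bar z\|+2\|g\|\le\rho_1\|\bar z\|+4\omega.\tag{6}$$
The $p$th power of the right side is at most $\rho_2^p\|\bar z\|^p+C\omega^p$, as one sees by considering whether $4\omega\le(\rho_2-\rho_1)\|\bar z\|$. Therefore
$$(r^p-\rho_2^p)\|\bar z\|^p+\sum_{i\in U}\big(|\bar z_i-\beta_i|^p-r^p|\bar z_i|^p\big)\le C\omega^p.\tag{7}$$

*Step 2: comparison with the credits.* We bound each term of the sum in (7).

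- If $i\notin J$, the term is nonnegative.
- If $i\in Q'\setminus S$, it equals $(1-r^p)|z_i|^p$, which is at least $(1-r^p)\dot u_i$.
- If $i\in S$ and $|z_i|>\lambda$, it is at least $-r^p|z_i|^p=-r^p\dot u_i$.
- If $i\in S$ and $|z_i|\le\lambda$, then $|z_i-\beta_i|\ge r\lambda\ge r|z_i|$, so it is nonnegative.

The last case is where the constant $1+\rho$ enters. Integrating (7) over $[0,T']$ gives
$$(r^p-\rho_2^p)\int_0^{T'}\|\bar z\|^p+(1-r^p)|Q'\setminus S|\le r^ps+CT\omega^p .$$
Together with (5), this implies
$$|Q'|\le\frac{s+CT\omega^p}{1-r^p},\qquad\int_0^{T'}\|\zeta\|^p\le C_1(s+T\omega^p),\tag{8}$$
where $C$ and $C_1$ do not depend on $L$.

By Lemma A.3 and $Tv^p\to0$, we have $T\omega^p=o_P(s)$. With probability tending to 1, (8) then gives $|Q'|<k$ and $\int_0^{T'}\|\zeta\|^p<L$. In that case the stopped run is the whole run, and $T'=T$. Since $r$ can be taken arbitrarily close to $\rho$, the bound on $K$ follows.

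*Step 3: the reported set.* Let $U$ now be the complement of the final set. At every time $t\le T$ we have $\|\beta_U\|\le\|e(t)\|\le2\|\zeta(t)\|$. Hence
$$\|\beta_U\|^p\le2^pL/T=o(s\lambda^p).$$
At the final stage, (6) gives $(1-\rho_1)\|\bar z\|\le\|\beta_U\|+4\omega$. Using (5), Lemma A.3 and $v/\lambda\to0$, we obtain
$$\|e\|^p\le C(\|\beta_U\|^p+\omega^p)=o_P(s\lambda^p).\tag{9}$$

The rule reports $j$ exactly when $|\hat\beta_j(R_{jj}+\Xi_{jj})|>\lambda$. Suppose $|e_j|\le\gamma\lambda$, where $\gamma>0$ is a small constant. By Lemma A.1, if $j\in S$ the statistic is at least
$$\{(1+\epsilon)(1+\rho)-\gamma\}\{(1+\rho)^{-1}-\eta\}\lambda .$$
If $j\notin S$, it is at most $\gamma\{(1-\rho)^{-1}+\eta\}\lambda$. For small $\gamma$ and large $N$, gene $j$ is classified correctly in both cases. Consequently
$$|\hat S\triangle S|\le\frac{\|e\|^p}{(\gamma\lambda)^p}=o_P(s).$$
The statements on FDR and power follow by bounded convergence. ∎

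### Proof of Theorem 3.9

Take $W=-\rho I$ and $c_j=1$. The follow-ups carry no information on $\beta$, and $y^0/\sigma$ is a standard normal vector shifted by $(1-\epsilon)\Lambda\mathbf 1_S$.

Form $s$ blocks of $\lfloor N/s\rfloor$ genes, and place one target uniformly and independently in each. Let $\pi_i$ be the posterior probability that $i\in S$. Within a block, the $\pi_i$ sum to 1 and are ordered as the $y^0_i$.

The target's observation is below $(1-\epsilon/2)\sigma\Lambda$ with probability tending to 1. The number of non-targets in its block above this level is binomial with a diverging mean. So the posterior probability of the true target tends to 0 in probability.

Fix $D>1$. It follows that $E\sum_i\pi_i1\{\pi_i>D^{-2}\}=o(s)$, and therefore
$$E\big[|\hat S\cap S|\,1\{|\hat S|\le Ds\}\big]\le s/D+o(s).$$
When $|\hat S|>Ds$, the false discovery proportion exceeds $1-1/D$. Hence the prior mean of power minus FDR is at most $2/D+o(1)$, uniformly over procedures. Since $D$ is arbitrary, the claim follows. ∎

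### Proof of Corollary 3.11

We have $\|\mu\|^p\le(1-\rho)^{-p}\|\beta\|^p\le\sigma^ps(N/s)^{o(1)}$. For each fixed $\gamma>0$, at most $s(N/s)^{o(1)}=o(N)$ genes therefore have $|\mu_i|>\gamma\sigma$. This implies $\hat\sigma/\sigma\to1$ in probability.

To bound $\hat s$ from above, fix $\theta\in(0,1)$. With probability tending to 1,
$$t_k\ge\sigma\sqrt{2\log(3N/k)}+\epsilon\sigma/2\quad\text{for all }k\le N.$$
For $k\ge s(N/s)^\theta$, fewer than $k/2$ genes have $|\mu_i|>\epsilon\sigma/2$. The number of genes with $|\xi^0_i|>\sigma\sqrt{2\log(3N/k)}$ is binomial with mean at most $k/3$. By Chernoff's bound, it reaches $k/2$ with probability at most $\exp(-ck)$ for some $c>0$. Summing over these $k$ gives $P\{\hat s\ge s(N/s)^\theta\}\to0$.

For a lower bound, put $\lambda_1=(1+\epsilon)^2\sigma\Lambda$, and let $n_1$ count the targets with $|\mu_i|>\lambda_1$. From $\|\mu-\beta\|\le\rho\|\mu\|$ we get
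$$\sum_{i\in S}\big(|\mu_i-\beta_i|^p-\rho^p|\mu_i|^p\big)\le0 .$$
A term with $|\mu_i|\le\lambda_1$ is at least $\{(\rho+\epsilon)^p-\rho^p\}\lambda_1^p$. A term can be negative only if $|\mu_i|\le|\beta_i|/(1-\rho)$, so every term is at least $-\sigma^p(N/s)^{o(1)}$. Hence $n_1\ge1$ and $n_1\ge s(N/s)^{-o(1)}$.

It follows that $t_{\lceil n_1/2\rceil}=(1+\epsilon+o_P(1))\sigma\Lambda$. By Markov's inequality, at least half of these $n_1$ genes have $|y_i^0|>(1+\epsilon)^{3/2}\sigma\Lambda$ with probability tending to 1. Thus $P(\hat s\ge n_1/2)\to1$.

The two bounds give $\hat\Lambda/\Lambda\to1$ in probability. Because of the rounding, $(\hat\lambda,\hat T)$ lies with probability tending to 1 in a nonrandom set of at most four pairs. Each pair satisfies the conditions of Theorem 3.8, with $\epsilon/2$ in place of $\epsilon$ and $v=(1+o(1))\sigma$. Apply the theorem to each pair. ∎

### Proof of Theorem 3.12

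Work on the event of Lemma A.2, and suppose that the list is nonempty. Let $J=S\cup Q$, so that $|J|\le k$ and $\|\Xi_{JJ}\|\le1/4$. By Lemma A.1 and (2),
$$\|e\|\le2\|\zeta_J\|\le2\|z_{S\setminus Q}\|+\tfrac12\|e\|+2\|w_J\|.$$
Hence $\|e\|\le\Delta$. Each reported non-target has $|e_j|^p\ge|\hat b_j|^p\ge\Delta^p/(\alpha n^*)$, so there are at most $\alpha n^*$ of them.

For the power statement, put $\tau=v\sqrt{\log N}$. By (9), $\|e\|=o_P(s^{1/p}\tau)$. Apply Lemma A.2 with $\delta=1/N$ to the sets $F\cup J$, and use (2). This shows that, with probability tending to 1, $\eta_k\le1/4$ and $\Delta\le C_2s^{1/p}\tau$ for a constant $C_2$.

Take $C=4C_2$, and set $\hat b_j=0$ outside $Q$. Since $|\hat b_j-b_j|\le|e_j|$, all but $o_P(s)$ targets satisfy
$$|\hat b_j|\ge2C_2\alpha^{-1/p}\tau\ge\Delta/(\alpha s/2)^{1/p}.$$
With probability tending to 1, at least $s/2$ genes meet this bound. The step-up rule then reports all of them. ∎

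### Proof of Theorem 4.1

*Part 1.* Each round distributes total credit $h$, so $n$ rounds use at most $hn$ follow-ups. It remains to count the rounds.

Consider a round that starts from $Q$, and let $U=Q^c$. Let $D$ be the set of targets knocked down in this round, and $S'$ the set of targets that remain afterwards. By (2), $z=(Wz+\beta)_U$, so $\|\beta_U\|\le2\|z\|$.

Suppose first that $\|\beta_D\|\le\epsilon\|z\|$. Then $\|z_{U\setminus S'}\|\le(\rho+\epsilon)\|z\|$. The genes of $S'$ receive total credit at least $h\{1-(\rho+\epsilon)^p\}$, and each of their credits stays below 1. There are at most $s/[h\{1-(\rho+\epsilon)^p\}]$ such rounds.

Otherwise $\|\beta_D\|>\epsilon\|\beta_U\|/2$, so $\|\beta_U\|^p$ is multiplied by at most $1-(\epsilon/2)^p$. This quantity never increases, and it is at least $\beta_{\min}^p$ while any target remains. There are at most $n_0$ such rounds.

Once no target remains, $z=0$, and the output is $S$ as in Theorem 3.4.

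*Part 2.* Take disjoint layers $S_0,\dots,S_{n+1}$ with $|S_l|=q^{n+1-l}$. Their total size is at most $2q^{n+1}$. Add a fixed set $P$ of isolated targets to bring the number of targets to $s$. Let $\beta=\mathbf 1_S$ and $c_j=1$, and put
$$B=\sum_{l=0}^n|S_l|^{-1}\mathbf 1_{S_{l+1}}\mathbf 1_{S_l}^{\top},\qquad R=I-B .$$
By (1), $\|B\|\le q^{-1/p}\le\rho/(1+\rho)$. The network $W=I-R^{-1}=-(B+B^2+\cdots)$ is acyclic and has $\|W\|\le\rho$.

We have $\mu=\mathbf 1_{S_0\cup P}$. The response to a gene in $S_l$, $l\le n$, reveals only $S_{l+1}$. The response to any other gene $j$ is $\mathbf 1_j$.

Suppose the design uses at most $N-s-1$ follow-ups. Fix $S_0$ in advance. When the batch of round $l$ is announced, choose $S_l$ among the genes that have been neither placed nor selected so far. This determines all responses in that round. After round $n$, at least two genes are still available for the singleton $S_{n+1}$. They give identical data, so the design errs for one of them. ∎

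### Proof of Corollary 4.2

Run ARD with the measured $z$ in place of step 1. For $i\notin S\cup Q$ we have $z_i=\Psi_i(z)-\Psi_i(0)$, so (3) holds. The fixed point is unique, so $z=0$ exactly when $S\subseteq Q$. As in Theorem 3.4, we reach such a set $Q$ within $s/(1-\rho^p)$ experiments.

For each $j\in Q$, run one more experiment that holds $Q\setminus\{j\}$ at baseline. Its response is nonzero exactly when $j\in S$. ∎

## Appendix B. Proofs of Lemmas A.1, A.2 and A.3

### Proof of Lemma A.1

Let $f=Rx$. Then $\|f-x\|^p=\|Wf\|^p\le\rho^p\|f\|^p$. Each coordinate outside $J$ contributes at least as much to the left side as to the right, so
$$\|f_J-x\|\le\rho\|f_J\|.$$
This gives $\|x\|\le2\|f_J\|$, so every principal submatrix of $R$ is invertible. Taking $x=\mathbf 1_j$ gives $|R_{jj}-1|\le\rho|R_{jj}|$, which is the stated bound on $R_{jj}$.

The determinant in step 1 is a polynomial in the noise variables that is nonzero when they vanish. It is therefore nonzero almost surely. ∎

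### Proof of Lemma A.2

The bound on $w$ fails with probability at most $2N\exp(-\ell)\le\delta/2$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The spectral norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over pairs of net points (Vershynin, 2018, Chapter 4). Hence
$$P\big(\|\Xi_{JJ}\|_2>3\nu\sqrt{|J|\ell}\ \text{ for some }J\big)\le\sum_{k\ge1}(81N)^k\exp(-k\ell)=\sum_{k\ge1}(\delta/3)^k\le\delta/2 .$$
Finally, $\|\Xi_{JJ}\|\le|J|^{|1/2-1/p|}\|\Xi_{JJ}\|_2$. ∎

### Proof of Lemma A.3

We have $E\|w_S\|^p=O(sv^p)$, so it suffices to bound $E\|w_{Q'}\|^p$. We use a leave-one-out argument. Call $(\xi^0_j,\xi^1_j,\dots,\xi^N_j)$ *row $j$* of the noise.

Let *run $j$* be the stopped run modified so that gene $j$ receives no credit, with the same three stopping rules. Denote its quantities by $e^{(j)}$, $\zeta^{(j)}$ and $T^{(j)}$. Step 1 uses only the rows in $Q$, and the credit of a gene $i$ uses these rows and row $i$. Thus run $j$ is independent of row $j$. It coincides with the stopped run as long as $u_j<1$.

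Define $\kappa\in(0,1)$ by $(1-\kappa)(1+\epsilon)=1+\epsilon/2$. For a function $f$ of time, write $[f]_t=(\int_0^t|f|^p)^{1/p}$. Consider the events
$$H_j=\{|w_j|>(1-\kappa)\lambda\},\qquad B_j=\big\{[(\Xi e^{(j)})_j]_{T^{(j)}}\ge\kappa/2\big\},\qquad D_j=\big\{[\zeta^{(j)}_j]_{T^{(j)}}\ge\kappa/2\big\}.$$
The event $D_j$ is independent of $w_j$.

*The event $H_j$.* Let $G$ be standard normal. Since $(1-\kappa)\lambda\ge(1+\epsilon/2)v\Lambda$,
$$E\big[(1+|w_j/v|^p)1_{H_j}\big]\le\frac sN\,E\Big[(1+|G|^p)\exp\frac{G^2}{2(1+\epsilon/2)^2}\Big]=\frac{Cs}{N}.\tag{10}$$

*The event $B_j$.* Condition on all rows but row $j$. At each time, $(\Xi e^{(j)})_j$ is centered Gaussian with standard deviation at most
$$\nu\|e^{(j)}\|_2\le2\nu(k+s)^{(1/2-1/p)_+}\|\zeta^{(j)}\|.$$
Take $q=2\log N$, which exceeds $p$ for large $N$. Minkowski's integral inequality and $(E|G|^q)^{1/q}\le\sqrt q$ give
$$\Big(E\,[(\Xi e^{(j)})_j]_{T^{(j)}}^{\,q}\Big)^{1/q}\le2\sqrt q\,\nu(k+s)^{(1/2-1/p)_+}L^{1/p}\le C\nu s^a\sqrt{\log N}\to0 .$$
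By Markov's inequality and then Cauchy–Schwarz, for large $N$,
$$P(B_j)\le\exp(-q)=N^{-2},\qquad E\big[|w_j|^p1_{B_j}\big]\le Cv^p/N.\tag{11}$$

*The event $D_j$.* Suppose that neither $H_j$ nor $B_j$ occurs. Whenever $|z_j|>\lambda$, we have $|w_j|\le(1-\kappa)|z_j|$. By (2), this gives $\kappa|z_j|\le|\zeta_j|+|(\Xi e)_j|$. Consequently, up to and including the first time at which $u_j=1$,
$$\kappa\,u_j(t)^{1/p}<[\zeta_j]_t+\kappa/2 .$$
So the two runs cannot separate before $[\zeta_j]_t$ exceeds $\kappa/2$. Outside $H_j\cup B_j$, we therefore have
$$j\in Q'\ \Longrightarrow\ D_j\ \Longrightarrow\ [\zeta_j]_{T'}\ge\kappa/2 .$$

The third stopping rule ensures $\sum_j[\zeta_j]_{T'}^p\le L$. Hence the last condition holds for at most $(2/\kappa)^pL$ genes. With (10) and (11),
$$\sum_jP(D_j)\le(2/\kappa)^pL+\sum_jP(H_j\cup B_j)=O(s).$$
Finally, by the independence of $D_j$ and $w_j$,
$$E\|w_{Q'}\|^p\le\sum_jE|w_j|^p\,P(D_j)+\sum_jE\big[|w_j|^p(1_{H_j}+1_{B_j})\big]=O(sv^p).\qquad∎$$
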